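\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\dez}{dez}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{Exact Bang-Off-Bang Sequences of Time-Fuel Optimal Control for Single-Input LTI Systems with Real Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controllable single-input linear time invariant (LTI) system of order $n$ with real eigenvalues is to be steered to the origin with $|u|\le1$, free final time and least cost $\int_0^T(k+|u|)\,dt$, where $k>0$. Sarkar, Patil and Kar listed on the order of $2^n/\sqrt n$ candidate bang-off-bang sequences for this problem. We determine exactly which bang-off-bang sequences are globally optimal for some initial state. The answer is independent of $k$. For a nonsingular system matrix with $a$ positive and $b$ negative eigenvalues there are $2F_{n+3}+2F_{a+1}F_b-4$ of them, where $F_i$ are the Fibonacci numbers. For a singular matrix there are $2F_{n+3}-4$. Each one is the sequence of the unique optimal control from some state. The largest number of switchings is $2n-1$ for Hurwitz systems and $2n-2$ otherwise. The only other optimal controls are bang-bang with between $1$ and $n-2$ switchings, and all such sequences occur when $k>\sqrt2-1$. As a consequence, two static programs in $2n+1$ variables replace the exponentially many programs used previously.
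\end{abstract}

\section{Introduction}

Controls that leave the actuator idle for long periods save fuel and communication, and they have been studied intensively under the name of maximum hands-off control \cite{NQN,survey}. Under normality conditions the sparsest control minimizes the $L_1$ norm. When the final time is free and carries a price, one arrives at the classical time-fuel problem \cite{IN,AF}. Its solutions take the values $+1$, $0$ and $-1$, so the first question in any synthesis is the order in which these values can appear.

Complete syntheses are available for second order plants \cite{AF}, and Ryan \cite{Ryan} treated the triple integrator. For order $n$ and real eigenvalues, H\'ajek \cite{Hajek} bounded the number of switchings of fuel optimal controls by $2n$. The recent survey \cite{survey} records the same bound for the fixed-horizon problem. Agrachev and Kazandjian \cite{AK} studied existence, uniqueness and structure in $L_1$-optimal stabilization. Inci and Boyacioglu \cite{IB} examined the attainable switch counts for a particular orbital model with fixed final time.

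The closest work is that of Sarkar, Patil and Kar \cite{SPK}. For distinct nonzero real eigenvalues, they counted the crossings of the levels $0,\pm1$ by the switching function of Pontryagin's principle (PMP). This gives a list of candidates whose size, computed in \cite[Theorem 3]{SPK}, is of order $2^n/\sqrt n$. The optimal control is then found from a family of static programs whose number has the same order. That paper does not decide which candidates are really optimal.

This article decides the question for every controllable single-input system with real eigenvalues, repeated and zero eigenvalues included.
\begin{enumerate}
\item For every $k>0$ we find the exact set of optimal bang-off-bang sequences (Theorem~\ref{thm:main}). Its size is of order $((1+\sqrt5)/2)^n$ and depends only on the signs of the eigenvalues (Theorem~\ref{thm:count}). Thus only an exponentially small fraction of the candidates in \cite{SPK} occurs, and our list cannot be shortened.
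\item Direct switching between $+1$ and $-1$ is excluded in \cite[Theorem 2(i)]{SPK}, where the cost multiplier is taken to be nonzero. We show that it does occur for $n\ge3$ and $k>\sqrt2-1$, and for such $k$ we list all optimal sequences (Theorem~\ref{thm:rev}). For smaller $k$ we confine direct switching to a null set of initial states, but do not determine which bang-bang sequences survive.
\item Two static programs suffice for every $n$ (Theorem~\ref{thm:nlp}).
\end{enumerate}

The upper bound comes from counting turning points of the switching function instead of level crossings. The converse is harder. With free final time the problem is not convex, and second order conditions such as those of \cite{MO} give only local optimality. We therefore construct Lagrangian lower bounds for all competing final times. The construction uses a version of the theorem of Davis on polynomials with prescribed extreme values \cite{Davis,Kammerer,Videnskii}. It also uses the familiar comparison with polynomials on short intervals, which appears in \cite{IB} as well.

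\section{Mathematical Notation and Preliminaries}

We write $x_+=\max\{x,0\}$, and $\dez x=\sgn x$ for $|x|>1$, $\dez x=0$ for $|x|\le1$. The Fibonacci numbers start with $F_0=0$, $F_1=1$. Controls that agree almost everywhere are identified.

The \emph{arcs} of a piecewise constant control are its maximal intervals of constancy, and its \emph{sequence} is the list of its values on them. An arc is a \emph{pulse} if the value is $\pm1$ and a \emph{gap} if it is $0$. A sequence over $\{-1,0,1\}$ is \emph{bang-off-bang} if no two pulses are adjacent. A \emph{string} is a nonempty list $s=(s_1,\dots,s_m)$ of signs $\pm1$. We put
\[
[s]=(s_1,0,s_2,0,\dots,0,s_m),\qquad 0[s]=(0,s_1,0,\dots,0,s_m),
\]
and define the \emph{weight} of $s$ by
\[
\omega(s)=m+\#\{i: s_i=s_{i+1}\}.
\]

For a multiset $\Lambda$ of $d$ real \emph{exponents}, $E(\Lambda)$ is the $d$-dimensional solution space of $\prod_{\mu\in\Lambda}(\frac{d}{dt}-\mu)\phi=0$. It is invariant under translation and differentiation. For $\mu\in\Lambda$, the operator $\frac d{dt}-\mu$ maps it into $E(\Lambda\setminus\{\mu\})$. The following consequence of Rolle's theorem is classical (cf.\ \cite{PMP}) and will be used without further mention.

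\begin{lem}
A nonzero element of $E(\Lambda)$ has at most $d-1$ real zeros, counted with multiplicity. Hence interpolation at $d$ distinct points is uniquely solvable. Also, any $d-1$ prescribed zeros determine a nonzero element up to a factor, and this element has no further zeros.
\end{lem}

\section{Problem Formulation}

Throughout, we consider
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad |u|\le1,
\end{equation}
where $u$ is scalar, $(A,B)$ is controllable and all eigenvalues of $A$ are real. Counted with multiplicity, $a$ of them are positive and $b$ are negative.

\begin{problem}\label{prob}
Given $k>0$ and a state $x_0\ne0$ that can be steered to the origin, minimize $J(u,T)=\int_0^T(k+|u|)\,dt$ over all $T>0$ and all measurable $u:[0,T]\to[-1,1]$ that steer $x_0$ to $0$.
\end{problem}

A minimizer exists by weak-$*$ compactness. We say that a sequence \emph{occurs} if it belongs to a minimizer for some $x_0$.

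Let $\Lambda$ be the multiset of eigenvalues of $-A$. By controllability,
\[
E:=\{t\mapsto p^\top e^{-At}B: p\in\mathbb R^n\}=E(\Lambda).
\]
Thus $E$ has $a$ negative and $b$ positive exponents. We may start the clock at any time $t_0$, and we extend controls by zero beyond their final time. Every control $(u,T)$ steers exactly one state to the origin. A control $(v,S)$ steers the same state if and only if $\int\phi v=\int\phi u$ for all $\phi\in E$. We then call it a \emph{competitor} of $(u,T)$.

\subsection{Necessary Conditions}

\begin{prop}\label{prop:pmp}
Every minimizer has one of the following forms, with $\psi\in E\setminus\{0\}$:
\begin{enumerate}
\item[(N)] $u=\dez\psi$ and $|\psi(T)|=1+k$. Its sequence is then $[s]$ or $0[s]$ for some string $s$.
\item[(A)] $u=\sgn\psi$ and $\psi(T)=0$. It then has at most $n-2$ switchings.
\end{enumerate}
\end{prop}

\begin{proof}
The PMP \cite{PMP} provides $p_0\in\{0,1\}$ and $\psi\in E$, not both zero, such that $u(t)$ maximizes $\psi(t)v-p_0|v|$ over $|v|\le1$. As $x(T)=0$, the vanishing of the Hamiltonian says that this maximum equals $p_0k$ at $t=T$.

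If $p_0=1$, then $|\psi(T)|=1+k$. The functions $\psi\pm1$ are therefore nonzero elements of $E(\Lambda\cup\{0\})$ and have finitely many zeros. Continuity of $\psi$ gives (N). If $p_0=0$, then one of the at most $n-1$ zeros of $\psi$ is $T$, which gives (A).
\end{proof}

\subsection{Structure of the Sequences}

\begin{defn}\label{def:W}
Let $\W=\W_n\cup\X$, where
\[
\W_n=\{[s]:\omega(s)\le n\}\cup\{0[s]:\omega(s)\le n-1\}
\]
and $\X$ is defined as follows.
\begin{enumerate}
\item If $A$ is singular or $b=0$, then $\X=\emptyset$.
\item If $b=n$, that is, if $A$ is Hurwitz, then $\X=\{0[s]:\omega(s)=n\}$.
\item If $a,b\ge1$ and $a+b=n$, then
\[
\X=\{[\alpha\beta]:\omega(\alpha)=a,\ \omega(\beta)=b\}\cup\{0[\alpha\beta]:\omega(\alpha)=a-1,\ \omega(\beta)=b\}.
\]
Here $\alpha\beta$ is the concatenation of strings $\alpha$ and $\beta$ such that the last sign of $\alpha$ equals the first sign of $\beta$.
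\end{enumerate}
\end{defn}

In the third case $\omega(\alpha\beta)=\omega(\alpha)+\omega(\beta)+1$, so $\X$ and $\W_n$ are always disjoint. The position of the repeated sign in that case is explained by the next lemma.

\begin{lem}\label{lem:pos}
Let $\psi\neq0$ belong to a space with $a\ge0$ negative exponents, $b\ge1$ positive exponents and no others, and let $d=a+b$. Suppose that $\psi'$ has zeros $\tau_1<\dots<\tau_{d-1}$, and put $\tau_0=-\infty$, $\tau_d=\infty$. Then $\psi\psi'>0$ on $(\tau_a,\tau_{a+1})$. If $a\ge1$, then also $\psi(\tau_a)\psi''(\tau_a)>0$.
\end{lem}

\begin{proof}
The $\tau_j$ are simple and are the only zeros of $\psi'$. We use induction on $a$. For $a=0$, the function $\psi$ tends to $0$ at $-\infty$ and is strictly monotone up to $\tau_1$, which gives the claim.

For $a\ge1$, take a negative exponent $\mu$ and put $g=\psi'-\mu\psi$. This function lies in a space with $a-1$ negative and $b$ positive exponents, and $g'(\tau_a)=\psi''(\tau_a)\ne0$. Rolle's theorem applied to $e^{-\mu t}\psi'$ gives zeros $\xi_j\in(\tau_j,\tau_{j+1})$ of $g'$ for $1\le j\le d-2$. With $\xi_0=-\infty$ and $\xi_{d-1}=\infty$ we have $\tau_a\in(\xi_{a-1},\xi_a)$. By induction,
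\[
0<g(\tau_a)g'(\tau_a)=-\mu\,\psi(\tau_a)\psi''(\tau_a).
\]
This is the second claim. It shows that $\psi'$ has the sign of $\psi(\tau_a)$ on $(\tau_a,\tau_{a+1})$, and the first claim follows.
\end{proof}

\begin{prop}\label{prop:nec}
The sequence of every control of the form (N) belongs to $\W$.
\end{prop}

\begin{proof}
Suppose that the sequence is not in $\W_n$. Then $u$ switches at least once, so $\psi$ is not constant. Call an arc \emph{closed} if it is a pulse with a switching at both ends, or a gap between two pulses of equal sign. The function $\psi$ has equal values at the ends of a closed arc, so $\psi'$ vanishes inside it. In a closed pulse we choose this zero to be a maximum point of $|\psi|$.

The sequence $[s]$ has $\omega(s)-2$ closed arcs, and $0[s]$ has $\omega(s)-1$. By our assumption this number is at least $n-1$. But $\psi'$ has at most $n-1$ zeros. If $A$ is singular, it lies in $E(\Lambda\setminus\{0\})$ and has at most $n-2$. Hence $A$ is nonsingular and there are exactly $n-1$ closed arcs. The chosen zeros $\tau_1<\dots<\tau_{n-1}$ are all the real zeros of $\psi'$.

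It follows that $\psi$ is monotone from the start of the last pulse to $+\infty$. Since $|\psi|$ rises from $1$ to $1+k$ along that pulse, $\psi$ does not tend to $0$ at $+\infty$. Thus $b\ge1$. If the sequence starts with a pulse, the same argument at $-\infty$ gives $a\ge1$. So for $a=0$ the sequence is $0[s]$ with $\omega(s)=n$, as required.

Let $a\ge1$. By Lemma~\ref{lem:pos}, $\tau_a$ is a strict local minimum of $|\psi|$. It therefore lies in a gap between equal signs. Cut the string at this gap as $s=\alpha\beta$. To the right of the gap there are $\omega(\beta)-1$ closed arcs and $n-1-a=b-1$ zeros of $\psi'$, so $\omega(\beta)=b$. Finally, $\omega(s)=n+1$ for $[s]$ and $\omega(s)=n$ for $0[s]$. This gives $\omega(\alpha)=a$ and $\omega(\alpha)=a-1$, respectively.
\end{proof}

\subsection{Number of Sequences}

\begin{thm}\label{thm:count}
The cardinality of $\W$ is
\[
\begin{cases}
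2F_{n+3}+2F_{a+1}F_b-4&\text{if $A$ is nonsingular},\\
2F_{n+3}-4&\text{if $A$ is singular}.
\end{cases}
\]
The largest number of switchings in $\W$ is $2n-1$ if $A$ is Hurwitz and $2n-2$ otherwise.
\end{thm}

\begin{proof}
Appending a sign to a string raises its weight by $1$ or $2$, according as the new sign differs from the last one or equals it. Hence there are $F_d$ strings of weight $d$ with a given first sign. Since $F_1+\dots+F_d=F_{d+2}-1$, the set $\W_n$ has
\[
2(F_{n+2}-1)+2(F_{n+1}-1)=2F_{n+3}-4
\]
elements. In case 3 of Definition~\ref{def:W}, the weight of $\alpha$ determines the position of the cut. So $\X$ has $2(F_a+F_{a-1})F_b=2F_{a+1}F_b$ elements. The same formula gives $2F_n$ for $b=n$ and $0$ for $b=0$, as it should.

No sequence in $\W$ has more than $n$ pulses. The sequence $[s]$ with $s$ alternating of length $n$ always belongs to $\W$. A sequence with $n$ pulses and an initial gap belongs to $\W$ only in the Hurwitz case, where the alternating one does.
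\end{proof}

\section{Characterization of Time-Fuel Optimal Control}

\begin{thm}\label{thm:main}
Let $(A,B)$ be a controllable single-input pair with real eigenvalues, and let $k>0$. A bang-off-bang sequence occurs in Problem~\ref{prob} if and only if it belongs to $\W$. Every member of $\W$ is the sequence of the unique minimizer for some initial state.
\end{thm}

A bang-off-bang control of the form (A) is constant, so necessity follows from Propositions~\ref{prop:pmp} and~\ref{prop:nec}. The next three subsections prove the last assertion. Since $-u$ is optimal for $-x_0$ whenever $u$ is optimal for $x_0$, it suffices to treat sequences that end in $+1$.

\subsection{A Test for Global Optimality}

Let $V$ be any space of the form $E(\cdot)$ and $t_0$ an initial time. We allow $t_0=-\infty$ when all exponents of $V$ are positive. For a control $(u,T)$ of bounded support, define its \emph{dual function}
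\begin{equation}\label{eq:dual}
\Delta(\phi,S)=k(S-T)+\int_{t_0}^T(\phi u-|u|)\,dt-\int_{t_0}^S(|\phi|-1)_+\,dt,\qquad \phi\in V,\ S\ge t_0 .
\end{equation}
For $|v|\le1$ we have $|v|\ge\phi v-(|\phi|-1)_+$. Hence, if $t_0$ is finite, every competitor with respect to $V$ satisfies
\begin{equation}\label{eq:weak}
J(v,S)-J(u,T)\ge\Delta(\phi,S)\qquad\text{for all }\phi\in V .
\end{equation}

A \emph{regular extremal} is a control $u=\dez\psi$ on $(t_0,T]$ with $\psi\in V$ and $\psi(T)=1+k$, such that $|\psi(t_0)|\ne1$ and $\psi'\ne0$ at all points of $(t_0,T]$ where $|\psi|=1$. A $C^1$-small change of $\psi$ on a compact interval preserves the sequence and moves the switchings only slightly.

More precisely, let $I$ be a compact interval and $G_I(f)=\int_I(|f|-1)_+\,dt$. Suppose that $|f|\neq1$ at the ends of $I$ and that $f'\ne0$ wherever $|f|=1$. By the implicit function theorem, $G_I$ is of class $C^2$ near $f$ in $C^1(I)$, with
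\begin{equation}\label{eq:G}
G_I'(f)\chi=\int_I\chi\dez f\,dt,\qquad G_I''(f)(\chi,\chi)=\sum_{|f(t)|=1}\frac{\chi(t)^2}{|f'(t)|}.
\end{equation}
Near $(\psi,T)$, the last integral in \eqref{eq:dual} equals $G_{[t_0,T]}(\phi)+\int_T^S(\phi-1)\,dt$. (If $t_0=-\infty$, replace it here by a sufficiently negative number.) So the dual function of a regular extremal is $C^2$ near $(\psi,T)$, and \emph{its value and gradient vanish at $(\psi,T)$}.

\begin{defn}
A regular extremal is \emph{certified} if
\begin{enumerate}
\item[(C1)] $\sup_{\phi\in V}\Delta(\phi,S)>0$ for every real $S\ge t_0$ with $S\ne T$;
\item[(C2)] there is a smooth curve $S\mapsto\phi_S\in V$ with $\phi_T=\psi$ such that $\frac{d^2}{dS^2}\Delta(\phi_S,S)>0$ at $S=T$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:opt}
If $t_0$ is finite, a regular extremal satisfying (C1) is strictly cheaper than all its other competitors.
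\end{lem}

\begin{proof}
For $S\ne T$ use \eqref{eq:weak}. For $S=T$ use \eqref{eq:weak} with $\phi=\psi$, where $\Delta(\psi,T)=0$. Equality of costs forces $|v|=\psi v-(|\psi|-1)_+$ almost everywhere, and so $v=\dez\psi$.
\end{proof}

Condition (C1) needs checking only on a compact interval. Suppose that $\chi\in V$ and $t_0<S_-<T<S_+$ satisfy
\begin{equation}\label{eq:K}
\int_{t_0}^{S_-}|\chi|\,dt<\int_{t_0}^T\chi u\,dt,\qquad \int_{t_0}^T|u|\,dt<k(S_+-T).
\end{equation}
Then $\Delta(\phi,S)>0$ for $S<S_-$ when $\phi$ is a large multiple of $\chi$, and for $S>S_+$ when $\phi=0$. Such $S_\pm$ exist whenever $\int\chi u>0$. On $K=[S_-,S_+]$ we shall use the following lemma three times.

\begin{lem}\label{lem:persist}
Let $T$ be interior to a compact interval $K$. Let $\Delta_i\to\Delta$ locally uniformly on $V\times K$, where $\Delta$ is continuous and $\sup_\phi\Delta(\phi,S)>0$ for $S\in K\setminus\{T\}$. Near $T$, let $f_i\le\sup_\phi\Delta_i(\phi,\cdot)$ and $f_i\to f$ in $C^2$. Suppose that $f''(T)>0$ and that $f_i(T_i)=f_i'(T_i)=0$ for some $T_i\to T$. Then, for large $i$, we have $f_i''(T_i)>0$ and $\sup_\phi\Delta_i(\phi,S)>0$ for all $S\in K\setminus\{T_i\}$.
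\end{lem}

\begin{proof}
On a fixed open interval around $T$, and for large $i$, we have $f_i''>0$ and hence $f_i>0$ except at $T_i$. The rest of $K$ is compact. It is covered by finitely many closed intervals, on each of which $\Delta(\phi,\cdot)>0$ for a single $\phi$. These finitely many inequalities persist for large $i$.
\end{proof}

\subsection{Two Model Problems}

Fix a string $s$ of weight $d$ that ends in $+1$. Insert the number $-s_i/2$ between $s_i$ and $s_{i+1}$ whenever they are equal. The result is a list $\gamma_1,\dots,\gamma_d$ of alternating sign with $\gamma_d=1$. We consider two models:
\begin{enumerate}
\item[(P)] $V$ consists of the polynomials of degree less than $d$, and $t_0=0$;
\item[(H)] $V$ is any space with $d$ exponents, all positive, and $t_0=-\infty$.
\end{enumerate}
The existence part of the next lemma is a variant of the results in \cite{Davis,Kammerer,Videnskii}. We include a proof.

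\begin{lem}\label{lem:profile}
Let $d\ge2$ in (P) and $d\ge1$ in (H). There are $\psi\in V$ and nodes $y_1<\dots<y_d=1$, with $y_1=0$ in (P), such that $\psi(y_j)=\gamma_j$. The real zeros of $\psi'$ are exactly $y_2,\dots,y_{d-1}$ in (P), and exactly $y_1,\dots,y_{d-1}$ in (H). On $[1,\infty)$ we have $\psi'>0$ and $\psi''\ge0$ in (P), and $\psi''\ge\mu\psi'\ge\mu^2\psi>0$ for every exponent $\mu$ in (H).
\end{lem}

\begin{proof}
For any nodes $y$ as in the statement, let $\ell_j\in V$ satisfy $\ell_j(y_i)=\delta_{ij}$, and put $\psi_y=\sum_j\gamma_j\ell_j$. The function $\ell_j$ changes sign exactly at the other nodes, so $\ell_j(2)$ has the sign $(-1)^{d-j}$ of $\gamma_j$. Therefore
\[
\psi_y(2)=\sum_j|\gamma_j|\,|\ell_j(2)|.
\]
We minimize this quantity over the free nodes. Along a minimizing sequence the numbers $\ell_j(2)$ are bounded, and $\phi(2)=\sum_j\ell_j(2)\phi(y_j)$ for all $\phi\in V$. Suppose that, along a subsequence, two nodes merge or a node tends to $-\infty$. Then in the limit $\phi(2)$ is a fixed combination of the values of $\phi$ at fewer than $d$ points of $(-\infty,1]$. This contradicts solvability of interpolation, so the minimum is attained.

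Differentiating the interpolation conditions gives $\partial\psi_y/\partial y_j=-\psi_y'(y_j)\ell_j$. Since $\ell_j(2)\neq0$, the minimizer $\psi$ has $\psi'(y_j)=0$ at every free node. These zeros exhaust the number allowed for $\psi'$. In (P), $\psi'$ is thus a positive multiple of $\prod_{1<j<d}(t-y_j)$, and the inequalities follow.

In (H), let $f\in V$ have $d-1$ distinct zeros below $1$ and let $f(1)>0$. We claim that $f'\ge\mu f>0$ on $[1,\infty)$. This is clear for $d=1$. For $d\ge2$, the function $f'-\mu f$ lies in a space of dimension $d-1$. It is positive at the last zero of $f$, and by Rolle's theorem it has $d-2$ zeros to the left of that point. So it has no further zeros, which proves the claim. Apply the claim first to $\psi$, which vanishes between consecutive nodes, and then to $\psi'$.
\end{proof}

\begin{prop}\label{prop:model}
For every $k>0$, model (P) has a certified extremal with sequence $[s]$, and model (H) has one with sequence $0[s]$.
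\end{prop}

\begin{proof}
In (P) with $d=1$, take $\psi\equiv1+k$ and $T=1$. Then $\Delta(\phi,S)=(S-1)(1+k-\phi)$ for constants $\phi\ge1$. This gives (C1), and (C2) with $\phi_S=2+k-S$.

In all other cases take $\psi$ from Lemma~\ref{lem:profile}. For $0\le\epsilon<\min\{1,k\}$, put $\psi_\epsilon=(1+\epsilon)\psi$ and define $T_\epsilon>1$ by $\psi_\epsilon(T_\epsilon)=1+k$. Let $u_\epsilon=\dez\psi_\epsilon$ on $(t_0,T_\epsilon]$, with dual function $\Delta_\epsilon$.

For $\epsilon>0$ there is one pulse around each node with $|\gamma_j|=1$, and there are no other pulses. No critical value of $\psi_\epsilon$ equals $\pm1$. So $u_\epsilon$ is a regular extremal with the required sequence. As $\epsilon\to0$, the supports stay bounded and $u_\epsilon$ converges in $L_1$ to $u_0$, the indicator function of $[1,T_0]$. Hence $\Delta_\epsilon\to\Delta_0$ locally uniformly.

For $S>t_0$ define
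\[
\phi^\epsilon_S(t)=\psi_\epsilon(tT_\epsilon/S)\ \text{ in (P)},\qquad
\phi^\epsilon_S(t)=\psi_\epsilon(t+T_\epsilon-S)\ \text{ in (H)},
\]
and put $f_\epsilon(S)=\Delta_\epsilon(\phi^\epsilon_S,S)$. By a change of variable, $\int_{t_0}^S(|\phi_S^\epsilon|-1)_+\,dt$ is proportional to $S$ in (P) and constant in (H). Thus $f_\epsilon(S)$ is the sum of $\int\phi^\epsilon_Su_\epsilon\,dt$ and an affine function of $S$ whose coefficients converge as $\epsilon\to0$. It follows that $f_\epsilon\to f_0$ locally in $C^2$.

For $\epsilon>0$, regularity gives $f_\epsilon(T_\epsilon)=f_\epsilon'(T_\epsilon)=0$. Passing to the limit, $f_0(T_0)=f_0'(T_0)=0$. Moreover,
\[
f_0''(S)=\int_1^{T_0}\partial_S^2\phi^0_S(t)\,dt>0\qquad(t_0<S\le T_0).
\]
Indeed, the integrand is $\psi''\cdot(tT_0/S^2)^2+\psi'\cdot2tT_0/S^3$ in (P) and $\psi''$ in (H), with $\psi'$ and $\psi''$ evaluated in $[1,\infty)$. Therefore $f_0(S)>0$ for $t_0<S<T_0$.

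Now let $S=T_0+\sigma$ with $\sigma>0$. In (P), we have $\Delta_0(1,S)=k\sigma>0$. In (H), take an exponent $\mu$ and $\phi(t)=e^{\mu(t-1-\sigma)}$. Lemma~\ref{lem:profile} gives $e^{\mu(T_0-1)}\le\psi(T_0)=1+k$, so
\[
\Delta_0(\phi,S)=k\sigma-\frac{1-e^{-\mu\sigma}}{\mu}\bigl(e^{\mu(T_0-1)}-1\bigr)
\ge k\Bigl(\sigma-\frac{1-e^{-\mu\sigma}}{\mu}\Bigr)>0 .
\]
Finally, choose $S_\pm$ satisfying \eqref{eq:K} for $u_0$ and $\chi=\psi$. These inequalities also hold for $u_\epsilon$ when $\epsilon$ is small. Lemma~\ref{lem:persist} now gives (C1) and (C2) for all small $\epsilon>0$.
\end{proof}

\subsection{Passage to the Given System}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the sequences $[s]$ with $\omega(s)=n$.}
Take a certified extremal $u=\dez\psi$ on $[0,T]$ in model (P) with $d=n$. Let $\Delta$ be its dual function and $\phi_S$ its curve from (C2). For $h>0$ and a polynomial $\phi\in V$, let $\iota_h\phi\in E(h\Lambda)$ have the same derivatives of orders $0,\dots,n-1$ at $t=0$ as $\phi$. By continuous dependence for linear differential equations, $\iota_h\phi\to\phi$ in $C^1$ on compact intervals as $h\to0$.

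Put $\Phi_h=c_h\iota_h$, where $c_h\to1$ is chosen so that $(\Phi_h\psi)(T)=1+k$. For small $h$, the control $u_h=\dez(\Phi_h\psi)$ on $[0,T]$ is a regular extremal for $E(h\Lambda)$ with sequence $[s]$, and $u_h\to u$ in $L_1$. Let $\Delta_h(\phi,S)$ be its dual function evaluated at $(\Phi_h\phi,S)$. Then $\Delta_h\to\Delta$ locally uniformly. By \eqref{eq:G}, the convergence is in $C^2$ near $(\psi,T)$.

The inequalities \eqref{eq:K} for $u$ and $\chi=\psi$ persist for $u_h$ and $\chi=\Phi_h\psi$. Lemma~\ref{lem:persist}, with $f_h(S)=\Delta_h(\phi_S,S)$, gives (C1) for small $h$. By Lemma~\ref{lem:opt}, $u_h$ is the unique minimizer with respect to $E(h\Lambda)=\{\phi(h\,\cdot):\phi\in E\}$. Rescaling time multiplies all costs by $h$. So $t\mapsto u_h(t/h)$ is a unique minimizer for \eqref{eq:sys}.

\emph{Step 2: two kinds of sequences in $\X$.}
Let $A$ be nonsingular and $b\ge1$. Write $E=E_-\oplus E_+$ according to the signs of the exponents. Let $\omega(\beta)=b$ and, if $a\ge1$, let $\omega(\alpha)=a$. We realize $0[\beta]$ when $a=0$ and $[\alpha\beta]$ when $a\ge1$.

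Take a certified extremal $u=\dez\psi$ on $(-\infty,T]$ with sequence $0[\beta]$ in model (H) for $V=E_+$. Again denote its dual function by $\Delta$ and its curve by $\phi_S$. If $a=0$, put $g=0$. Otherwise apply Lemma~\ref{lem:profile} to the time reflection of $E_-$ and to the reversed string $\alpha$ multiplied by $\alpha_1$. Call the resulting function $\tilde\psi$, and put $g(t)=\frac32\alpha_1\tilde\psi(1-t)$. Then $g\in E_-$, and on $[0,\infty)$ the sequence of $\dez g$ is $[\alpha]$ followed by an unbounded gap. Also $|g(0)|\ne1$, and $g'\ne0$ wherever $|g|=1$ on $[0,\infty)$.

For large $L$ and $\phi\in E_+$ define
\[
\Phi_L\phi=c_L\bigl(\phi+g(\cdot+L)\bigr)\in E,
\]
where $c_L\to1$ is chosen so that $(\Phi_L\psi)(T)=1+k$. Let $u_L=\dez(\Phi_L\psi)$ on $[-L,T]$. Let $\Delta_L(\phi,S)$ be its dual function, with initial time $-L$, evaluated at $(\Phi_L\phi,S)$.

Fix $S_-<T$ satisfying the first inequality of \eqref{eq:K} for $u$ and $\chi=\psi$. Given a bounded neighborhood of $\psi$ in $E_+$, choose $N>|S_-|$ such that $|g|<\frac14$ on $[N,\infty)$, and $|\phi|<\frac14$ on $(-\infty,-N]$ for all $\phi$ in that neighborhood. For $S\ge S_-$ and large $L$, split the time axis into three parts.
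\begin{itemize}
\item On $[N-L,-N]$ we have $|\Phi_L\phi|<1$ and $u_L=0$. This part contributes nothing to the integrals in $\Delta_L$.
\item On compact subintervals of $[-N,\infty)$ we have $\Phi_L\phi\to\phi$ in $C^1$. By \eqref{eq:G}, the contribution of this part, together with $k(S-T)$, tends to $\Delta(\phi,S)$. The convergence is locally uniform, and is in $C^2$ near $(\psi,T)$.
\item Translate $[-L,N-L]$ to $[0,N]$. There $\Phi_L\phi$ tends to $g$ in $C^1$, and the linear part $\phi\mapsto c_L\phi(\cdot-L)$ of $\Phi_L$ tends to zero. The contribution of this part does not depend on $S$ and tends to
\[
\int_0^N\bigl(g\dez g-|\dez g|\bigr)\,dt-G_{[0,N]}(g)=0.
\]
By \eqref{eq:G}, its first two derivatives in $\phi$ also tend to zero.
\end{itemize}
The same splitting shows that $u_L$ is a regular extremal with the desired sequence, that $\int|u_L|$ is bounded, and that $\int\psi u_L\to\int\psi u$. So \eqref{eq:K} holds for $u_L$ with $\chi=\psi$, with the chosen $S_-$, and with an $S_+$ independent of $L$. Lemma~\ref{lem:persist}, with $f_L(S)=\Delta_L(\phi_S,S)$, gives (C1) for large $L$. By Lemma~\ref{lem:opt}, $u_L$ is a unique minimizer.

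\emph{Step 3: the remaining sequences.}
A terminal portion of a unique minimizer is the unique minimizer from the state at which it starts. Placing the sign $-s_1$ in front of a string $s$ raises its weight by exactly one. Hence every member of $\W_n$ is a terminal portion of a sequence from Step 1. Likewise, every member of $\X$ is a terminal portion of a sequence from Step 2.
\end{proof}

\subsection{Direct Switching Between $+1$ and $-1$}

It remains to consider the controls of the form (A). Put $\kappa=\sqrt2-1$.

\begin{thm}\label{thm:rev}
Let $(A,B)$ be a controllable single-input pair with real eigenvalues.
\begin{enumerate}
\item[(i)] For every $k>0$, a minimizer that is not bang-off-bang is bang-bang with $j$ switchings, where $1\le j\le n-2$. The initial states that admit such a minimizer form a Lebesgue null set.
\item[(ii)] If $n\ge3$ and $k>\kappa$, each of these $2(n-2)$ sequences belongs to the unique minimizer for some initial state. Together with $\W$ they are then exactly the sequences that occur.
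\item[(iii)] For the triple integrator and $k<\kappa$, none of them occurs. Thus $\kappa$ cannot be lowered in (ii).
\end{enumerate}
\end{thm}

The proof rests on an explicit computation for the triple integrator. That system was synthesized in \cite{Ryan}, and we claim no novelty for it on its own. Let $\rho(x)=\max\{0,1-x,-2x\}$. Then $(|\phi|-1)_++|u|-\phi u=\rho(\phi u)$ whenever $|u|=1$.

\begin{lem}\label{lem:par}
Let $\delta,\sigma>0$. Let $w=-1$ on $(-\infty,0)$, $w=1$ on $(0,\delta)$, and $w=0$ afterwards. There is a quadratic $q(t)=Q(t-\zeta_1)(\zeta_2-t)$ with $\zeta_1<\zeta_2$, $|\zeta_i|\le\delta+\sigma$ and $0<1/Q\le\sigma(2\delta+\sigma)$, such that
\begin{equation}\label{eq:par}
\int_{-\infty}^\delta\rho(qw)\,dt+\int_\delta^{\delta+\sigma}(|q|-1)_+\,dt\le\kappa\sigma .
\end{equation}
\end{lem}

\begin{proof}
By scaling, assume $\delta=1$. Put $P=1+\sigma/2$, $\nu=1/(2P)$ and $c=P-1+\nu$. Define $0<r_1<r_2$ by $r_1+r_2=P$ and $r_1r_2=(1-\nu)^2$. This is possible, and
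\begin{equation}\label{eq:r}
2(r_2-r_1)=\sigma\sqrt{2-(1-1/P)^2}.
\end{equation}
In particular $r_2-r_1\le(P-1)(1+1/P)=P-2\nu$. Hence $r_2\le P-\nu$, that is, $c+r_2\le1+\sigma$. Let
\[
q(t)=\frac{r_1^2+r_2^2-2(t-c)^2}{r_2^2-r_1^2}.
\]
Its zeros lie in $(c-r_2,c+r_2)$, and $1/Q=P(r_2-r_1)/2$. This gives the stated bounds on $\zeta_i$ and $Q$.

Let $v=\dez q$ on $(-\infty,1+\sigma]$ and $v=0$ afterwards. It jumps by $+1$ at $c-r_2$, $c-r_1$ and $1+\sigma=c+P-\nu$, and by $-1$ at $c+r_1$ and $c+r_2$. The function $w$ jumps by $2$ at $0$ and by $-1$ at $1$. Integration by parts shows that the compactly supported function $v-w$ is orthogonal to all quadratics if and only if
\[
2(-c)^i-(1-c)^i=\bigl((-1)^i-1\bigr)(r_1^i+r_2^i)+(P-\nu)^i,\qquad i=1,2,3 .
\]
These identities follow from $c+1=P+\nu$ and $2P\nu=1$. For $i=1$ both sides equal $-P-\nu$. For $i=2$ both equal $(P+\nu)^2-2$. For $i=3$ the left side is $6c-(P+\nu)^3$, and
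\[
(P+\nu)^3+(P-\nu)^3-6c=2P^3-6P+6-3\nu=2\bigl(P^3-3P(1-\nu)^2\bigr)=2(r_1^3+r_2^3).
\]
Since $(|q|-1)_+=qv-|v|$ on $(-\infty,1+\sigma]$, the left side of \eqref{eq:par} equals
\begin{equation}\label{eq:save}
\int\bigl(q(v-w)+|w|-|v|\bigr)\,dt=\int(|w|-|v|)\,dt=2(r_2-r_1)-\sigma .
\end{equation}
By \eqref{eq:r}, this is at most $\kappa\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rev}]
(i) The first claim follows from Proposition~\ref{prop:pmp}. The corresponding initial states are smooth functions of at most $n-1$ arc lengths, so they form a null set.

(ii) First note that a bang-bang control $(u,T)$ with $j\le n-1$ switchings has no other competitor $(v,S)$ with $S\le T$. Indeed, the subspace of $E$ given by any $j+1$ of its exponents contains a function $g$ with $\sgn g=u$ on the interval of $u$. Then $g(u-v)\ge0$ has integral zero, so $v=u$.

We show by induction on $j\le n-2$ that some unique minimizer is bang-bang with $j$ switchings. The case $j=0$ is contained in Theorem~\ref{thm:main}. Let $j\ge1$, and let $u$ be a unique minimizer on $[t_0,0]$ with switchings $z_1<\dots<z_{j-1}$ and last value $-1$. Let $u_\delta$ be $u$ followed by the value $+1$ on $[0,\delta]$.

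Suppose that, for a sequence $\delta\to0$, the control $u_\delta$ has another competitor that is no more expensive. By the preceding remark, its final time is $\delta+\sigma$ with $\sigma>0$. These final times are bounded. Any weak-$*$ limit of the competitors is a competitor of $u$ of cost at most $J(u,0)$, so uniqueness gives $\sigma\to0$.

Take $q$ from Lemma~\ref{lem:par}; its zeros $\zeta=(\zeta_1,\zeta_2)$ tend to $0$. In the subspace of $E$ given by a fixed choice of $j+2$ exponents, take a nonzero function vanishing at $z_1,\dots,z_{j-1},\zeta_1,\zeta_2$. Write it as $(t-\zeta_1)(\zeta_2-t)\pi_\zeta(t)$, normalized by $\pi_\zeta(0)=1$. As $\zeta\to0$, its direction tends to that of the element with zeros $z_i$ and a double zero at $0$. The function $-\pi_\zeta$ is a second divided difference of it. Hence $\pi_\zeta$ converges in $C^1$ on compact intervals to a function $\pi_0$ whose only zeros are the $z_i$, all simple.

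Choose $\eta>0$ with $(1+2\eta)\kappa+2\eta<k$, and put $\phi=(1+\eta)\pi_\zeta q\in E$. The dual function of $u_\delta$ satisfies
\[
\Delta(\phi,\delta+\sigma)=k\sigma-\int_{t_0}^\delta\rho(\phi u_\delta)\,dt-\int_\delta^{\delta+\sigma}(|\phi|-1)_+\,dt .
\]
Fix $\theta>0$ so small that $[-\theta,0]$ lies in the last arc of $u$ and that $1\le(1+\eta)\pi_\zeta\le1+2\eta$ on $[-\theta,\theta]$ for all small $\zeta$. For $\lambda\ge1$ we have
\[
\rho(\lambda x)\le\lambda\rho(x),\qquad(\lambda|x|-1)_+\le\lambda(|x|-1)_++\lambda-1 .
\]
By \eqref{eq:par}, the two integrals over $[-\theta,\delta+\sigma]$ therefore add up to at most $((1+2\eta)\kappa+2\eta)\sigma$.

On $[t_0,-\theta]$ the function $\phi$ has the sign of $u$, and $\phi u\ge c_0Q\prod_i|t-z_i|$ with $c_0>0$ independent of $\delta$ and $\sigma$. Now $\rho\le1$ on $[0,1]$ and $\rho=0$ on $[1,\infty)$. So this part of the integral is $O(1/Q)=O(\sigma(2\delta+\sigma))=o(\sigma)$.

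Thus $\Delta(\phi,\delta+\sigma)>0$ eventually, and \eqref{eq:weak} gives a contradiction. Hence $u_\delta$ is a unique minimizer for small $\delta$. Changing its sign gives the other sequence with $j$ switchings.

(iii) Here $E$ consists of the quadratics. Up to sign, translation and scaling, a bang-bang control with one switching is the restriction of $w$, with $\delta=1$, to some interval $[t_0,1]$ with $t_0<0$. As $\sigma\to0$, we have $c-r_2\to0$ in the proof of Lemma~\ref{lem:par}. So for small $\sigma$ the restriction of $v$ to $[t_0,1+\sigma]$ is a competitor. By \eqref{eq:r} and \eqref{eq:save}, it changes the cost by $(k-\kappa+o(1))\sigma<0$.
\end{proof}

\section{Reduction to Static Optimization}

\subsection{Two Programs}

For $\varsigma\in\{+1,-1\}$, consider the following program in $t_1,\dots,t_{2n+1}$:
\begin{align*}
\text{minimize}\quad&kt_{2n+1}+\sum_{i=0}^n(t_{2i+1}-t_{2i})\tag{OP$_\varsigma$}\\
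\text{subject to}\quad&x_0+\varsigma\sum_{i=0}^n(-1)^i\int_{t_{2i}}^{t_{2i+1}}e^{-At}B\,dt=0,\\
&0=t_0\le t_1\le\dots\le t_{2n+1}.
\end{align*}

\begin{thm}\label{thm:nlp}
For every $k>0$, the optimal cost of Problem~\ref{prob} is the smaller of the values of (OP$_{+1}$) and (OP$_{-1}$). Every minimizer is represented by a solution of one of them.
\end{thm}

\begin{proof}
A feasible point describes the control that equals $\varsigma(-1)^i$ on $(t_{2i},t_{2i+1})$ and $0$ elsewhere. This control steers $x_0$ to the origin, and the objective is its cost.

Conversely, a string $s$ becomes an alternating string of length $\omega(s)$ when an opposite sign is inserted between equal neighbors. In $\W$ we have $\omega(s)\le n+1$ for $[s]$ and $\omega(s)\le n$ for $0[s]$. Give the inserted pulses length zero, and in the second case put a further pulse of length zero in front. After padding at the end, we obtain a feasible point. The bang-bang minimizers of Theorem~\ref{thm:rev}(i) are obtained with gaps of length zero.
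\end{proof}

\subsection{Discussion}

For $n>2$, the method of \cite{SPK} uses
\[
2\left(\binom{n-1}{\lfloor n/2\rfloor}+\binom{n-2}{\lfloor(n-1)/2\rfloor}-1\right)
\]
programs in $2n$ or $2n+1$ variables, which is $390$ programs for $n=10$. For distinct nonzero rational eigenvalues, the exponential substitution of \cite{SPK} applies to (OP$_{\pm1}$) as well. Our two programs are still nonconvex, and we make no claim about the cost of solving them.

Table~\ref{tab} compares the numbers of bang-off-bang sequences. The count of \cite{SPK} is doubled to include both signs. Since $F_{a+1}F_b\le F_{a+b}$, the last two rows are the largest and the smallest values in Theorem~\ref{thm:count}.

\begin{table}[h]
\caption{Candidate and optimal bang-off-bang sequences}\label{tab}
\centering
\begin{tabular}{lrrrrrr}
\hline
$n$&2&3&4&6&10&20\\
\hline
Candidates in \cite{SPK}&10&24&46&174&2346&1780370\\
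Optimal, $A$ Hurwitz&8&16&28&80&572&70840\\
Optimal, $A$ singular or $b=0$&6&12&22&64&462&57310\\
\hline
\end{tabular}
\end{table}

\subsection{Example}

Let $n=3$. Up to sign, the following sequences occur for every real spectrum and every $k>0$:
\[
(1),\quad(0,1),\quad(-1,0,1),\quad(1,0,1),\quad(0,-1,0,1),\quad(1,0,-1,0,1).
\]
The only further bang-off-bang sequences, again up to sign, are
\begin{itemize}
\item $(0,1,0,1)$ and $(0,1,0,-1,0,1)$ if $(a,b)=(0,3)$;
\item $(-1,0,-1,0,1)$ if $(a,b)=(1,2)$;
\item $(0,1,0,1)$ and $(-1,0,1,0,1)$ if $(a,b)=(2,1)$.
\end{itemize}
For $k>\sqrt2-1$, the two sequences $\pm(-1,1)$ complete the list.

\section{Conclusion}

For controllable single-input LTI systems with real eigenvalues, we have determined the bang-off-bang sequences of globally time-fuel optimal controls for every weight $k>0$. They are counted by Fibonacci numbers and depend on the system only through the signs of its eigenvalues. For $k>\sqrt2-1$ the classification covers all optimal controls, including those with direct switching, and for every $k$ two static programs contain the solution.

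One case is left open. For $k\le\sqrt2-1$, Theorem~\ref{thm:rev}(i) and the optimality of terminal portions show that the bang-bang sequences that occur are those with at most $j^*$ switchings, for some $j^*\le\max\{n-2,0\}$. We have not determined $j^*$ as a function of $A$ and $k$.

\end{document}
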